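# Exact Risk of Shared Subspace Estimation from Many Randomly Oriented Covariances

Claude

*Autonomous unpublished manuscript*

Suppose that $n=Km$ observations in $\mathbb R^p$ fall into $K$ known groups $V_k$ of size $m$, with

$$Y_i\sim\mathcal N_p(0,\Gamma_k),\quad i\in V_k,\qquad \Gamma_k=U_0O_{k0}D_0O_{k0}^TU_0^T+U_\perp O_{k1}D_1O_{k1}^TU_\perp^T. \tag{1}$$

Here $(U_0,U_\perp)$ is orthogonal, $U_0$ has $r_0$ columns, and $D_0,D_1$ are known diagonal matrices. The $O_{kj}$ are independent uniform rotations, and the observations are independent given them.

This is the common space model of Flury (1987) with random orientations. It contains the model $\Sigma_0+\Sigma_k+\sigma^2I$ of Hu (2023), and its precision matrix version, when $\Sigma_0\propto U_0U_0^T$ and the $\Sigma_k$ have a common spectrum and uniform eigenvectors orthogonal to $U_0$.

We ask how well the groups jointly determine the span of $U_0$ when each carries a vanishing share of the information. For $r_0\asymp p$ and $K\to\infty$, we find the limit of the minimax risk, constant included, at all but countably many signal levels. The spectra must be bounded above and below, and $n$ must be polynomial in $p$. If the group-specific components have stable rank of order $p$, the group size is otherwise arbitrary, from $m=1$ to $m\gg p$. A smaller stable rank is allowed if it is of larger order than $m$.

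The formula also gives the exact recovery threshold. It shows that the optimal accuracy jumps at the threshold when the two blocks are sufficiently unbalanced. We do not claim that the optimal estimator runs in polynomial time.

We write $\operatorname{Tr}$ for the trace, $\operatorname{tr}$ for the trace divided by the dimension, $\langle A,B\rangle=\operatorname{Tr}(A^TB)$ and $\|A\|_2^2=\operatorname{tr}(A^TA)$. A GOE matrix has off-diagonal variance $1/p$.

## 1 Minimax risk

Let $\alpha=r_0/p$, $P_0=U_0U_0^T$ and $P_1=I-P_0$. The target is the standardized projector

$$S=\frac{P_0-\alpha I}{\sqrt{\alpha(1-\alpha)}},\qquad \operatorname{tr}S=0,\quad \|S\|_2=1.$$

Let $\mu_j$ and $v_j$ be the mean and variance of the diagonal of $D_j$, in units where $\alpha\mu_0+(1-\alpha)\mu_1=1$. Then $\Gamma_k=I+\delta S+\Delta_k$, where $\mathbb E\Delta_k=0$ and $\delta=\sqrt{\alpha(1-\alpha)}(\mu_0-\mu_1)$. Put

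$$v=\alpha v_0+(1-\alpha)v_1,\qquad \tilde v=(1-\alpha)v_0+\alpha v_1,\qquad b=\sqrt{\alpha(1-\alpha)}(v_0-v_1).$$

With $\lambda=\|\Delta_k\|_{op}$, the stable rank of $\Delta_k$ is $r=pv/\lambda^2$. The three parameters that govern the risk are

$$d=\frac{\tilde v+v_0v_1}{1+v},\qquad t=\frac{n(m+1)}{p^2}\,d^2,\qquad h=\frac{n\delta^2}{p}+\frac{n(m+1)}{p^2}\,\frac{b^2}{1+v}.$$

As $p\to\infty$ we assume the following, and use the same letters for limits.

* **(A1)** $\alpha$ has a limit in $(0,1)$, and the diagonals of $D_0,D_1$ lie in a fixed compact subset of $(0,\infty)$.
* **(A2)** $K\to\infty$, $n\le p^{O(1)}$, and either $r\asymp p$ or $m=o(r)$.
* **(A3)** $d,t,h$ have finite limits, with $t>0$.

Let $s$ take the value $s_+=\sqrt{(1-\alpha)/\alpha}$ with probability $\alpha$, and $s_-=-1/s_+$ otherwise. Let $\nu_\gamma$ be the density of the free convolution of the law of $\sqrt\gamma s$ with the standard semicircle law. For uniform $U_0$ and $R=\sqrt\gamma S+\mathrm{GOE}$, Pourkamali, Barbier and Macris (2024) show that

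$$\mathbb E\|\mathbb E[S\mid R]\|_2^2\to\phi(\gamma):=1-\frac1\gamma\Big(1-\frac{4\pi^2}{3}\int\nu_\gamma^3\Big). \tag{2}$$

Section 4 includes a short proof. Define

$$\psi(\gamma)=\int_0^\gamma\phi,\qquad J(q)=\sup_{\gamma\ge0}\{q\gamma-\psi(\gamma)\},\qquad \Psi_d(q)=\int_0^q\frac{y}{1+d\,y}\,\mathrm dy,$$

and let $\mathcal H(q)=hq+t\Psi_d(q)$.

**Theorem 1.1** (Exact risk). *Assume (A1)–(A3), and suppose that $\mathcal H-J$ has a unique maximizer $q^*$ on $[0,1]$. Then, over all symmetric and possibly randomized estimators,*

$$\lim_{p\to\infty}\ \inf_{\|\hat S\|_2=1}\ \sup_{U_0}\ \mathbb E\big[1-\operatorname{tr}(\hat SS)^2\big]=1-q^*. \tag{3}$$

*If $h>0$, then also*

$$\lim_{p\to\infty}\ \inf_{\hat P}\ \sup_{U_0}\ \frac{\mathbb E\|\hat P-U_0U_0^T\|_F^2}{r_0(1-\alpha)}=1-q^*. \tag{4}$$

For fixed $\alpha,d,h$, uniqueness fails for at most countably many $t$. This is because the maximum is convex in $t$, and distinct maximizers give distinct subgradients $\Psi_d(q)$. The maximizer solves

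$$q=\phi\Big(h+\frac{tq}{1+d\,q}\Big). \tag{5}$$

Thus the spectra matter only through their means and variances. Apart from the pooled eigengap term $n\delta^2/p$, the sample size matters only through the number $n(m+1)/2$ of pairs within groups. The loss in (3) ignores the sign of $S$, which is not identifiable when $\alpha=1/2$ and $D_0=D_1$.

## 2 Contribution of one group

Assume (A1)–(A3) throughout. Since $d\asymp v$, we have

$$mv\asymp p/\sqrt K,\qquad |\delta|\sqrt{pm}\lesssim mv,\qquad \delta^2=o(v). \tag{6}$$

By passing to subsequences, it suffices to treat two cases.

* **Case I:** $m=o(r)$, so that $m=o(p)$.
* **Case II:** $m\gtrsim p$ and $r\asymp p$, so that $\lambda^2\asymp v\to0$.

Write the $p\times m$ data matrix of a group as $Y=\Gamma^{1/2}Z$, with $Z$ standard Gaussian. We discard events of probability $e^{-cp}$, such as $\|Z\|_{op}>2(\sqrt p+\sqrt m)$. This is harmless because $1/v$ and all moments below are at most polynomial in $p$. Since $\lambda(\sqrt p+\sqrt m)\lesssim\sqrt p$, the matrix $Y$ is then an $O(1)$-Lipschitz function of $\Xi=(\sqrt p\,O_0,\sqrt p\,O_1,Z)$ in Frobenius norm.

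The law of $\Xi$ and its products satisfy a log-Sobolev inequality with bounded constant (Meckes and Meckes, 2013). They therefore satisfy the Poincaré inequality and Talagrand's inequality (Otto and Villani, 2000). The latter says that a law at Kullback–Leibler divergence $\kappa$ from such a measure can be coupled to it with mean squared distance $O(\kappa)$.

For symmetric $X$ of bounded operator norm, let $\Phi_X(Y)$ be the Wick-ordered version of $\|Y^TXY\|_F^2$, that is, its Hermite component of degree four. Then $\nabla\Phi_X=4p\,\Theta_X$, where

$$\Theta_X=p^{-1}\{XYY^TXY-\operatorname{Tr}(X)XY-(m+1)X^2Y\}.$$

This field is $O(1+m/p)$-Lipschitz where $\|Y\|_{op}\lesssim\sqrt p+\sqrt m$. For standard Gaussian $Y$, Wick's formula gives

$$\mathbb E\langle\Theta_X,\Theta_{X'}\rangle=m(m+1)\operatorname{tr}(XX')^2+O(m^2/p). \tag{7}$$

A group *at strength* $u\in(0,1]$ is $\sqrt u\,Y+\sqrt{1-u}\,Z'$, with fresh standard Gaussian noise $Z'$. Its covariance is $I+u(\Gamma-I)$. Let $L_S$ be its density given $S$, relative to the standard Gaussian law, and let $\xi_S=\nabla\log L_S$. For such a group, put

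$$e_0=\frac{P_0}{\sqrt\alpha},\quad e_1=\frac{P_1}{\sqrt{1-\alpha}},\quad \beta_j=\frac{u^2v_j}{1+u^2v_j},\quad H_j=\frac{Y^Te_jY-\mathbb E[Y^Te_jY\mid S]}{\sqrt p}.$$

The centering in $H_j$ is a deterministic multiple of $I$.

**Lemma 2.1** (Score). *Up to an error of Frobenius norm $o(umv)$ in $L^2$, uniformly in $u$,*

$$\xi_S=u\delta SY+\begin{cases}p^{-1/2}\sum_j\beta_je_jYH_j&\text{in Case I,}\\ u^2\sum_jv_j\Theta_{e_j}&\text{in Case II.}\end{cases}$$

*Moreover, $\mathbb E\log L_S\le\frac12\mathbb E\|\xi_S\|_F^2\lesssim u^2m^2v^2$.*

*Proof of Lemma 2.1.* Given $S$, the two blocks are independent. Consider one block, of dimension $N\asymp p$. Suppose first that its covariance is $\Gamma=I+\Delta$ with $\operatorname{tr}\Delta=0$. Here $\|\Delta\|_{op}\lesssim u\lambda$ and $v'=\operatorname{tr}\Delta^2\lesssim u^2v$.

Let a bar denote conditional expectation given $Y$. Then $\xi=\bar BY$ with $B=I-\Gamma^{-1}$. By orthogonal invariance, $\bar B$ is a matrix function of $YY^T$.

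The posterior of the rotation has density proportional to $\exp(-\frac12\operatorname{Tr}\Gamma^{-1}YY^T)$. For antisymmetric $E$ and a matrix function $F$ of $\Gamma$, integration by parts gives

$$\overline{[E,F]}=\tfrac12\,\overline{\operatorname{Tr}(E[\Gamma^{-1},YY^T])\,F}.$$

Multiply on the left by $E$ and sum over $E=E_{ab}-E_{ba}$, $a<b$, where $E_{ab}$ are the matrix units. Using $\sum EXE=X^T-\operatorname{Tr}(X)I$ and $\sum\operatorname{Tr}(EX)E=X^T-X$, we obtain

$$N(\bar F-\operatorname{tr}(F)I)=\overline{[\Gamma^{-1},YY^T]F}. \tag{8}$$

*Case I.* Let $G=Y^TY$, $M_1=Z^T\Delta Z=Y^TBY$ and $M_2=Z^T\Delta^2Z-Nv'I$. Then $\xi=YG^{-1}\bar M_1$, and $\bar M_1$ commutes with $G$. Take $F=\Gamma$ in (8), and multiply by $Y^T$ on the left and $Y$ on the right:

$$\overline{(Z^TZ-NI)\,Y^T\Gamma Y}=(G-NI)G.$$

Substitute $Z^TZ=G-M_1$ and $Y^T\Gamma Y=G+M_1+M_2+Nv'I$. This gives the exact identity

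$$N(1+v')\bar M_1=Nv'(G-NI)+\overline{(Z^TZ-NI)M_2-M_1^2}.$$

Standard bounds for Gaussian quadratic forms give, in every fixed moment,

$$\|Z^TZ-NI\|_{op}\lesssim\sqrt{Nm},\qquad \|M_1\|_{op}\lesssim u\lambda\sqrt{Nm},$$
$$\|M_1\|_F\lesssim um\sqrt{Nv},\qquad \|M_2\|_F\lesssim u^2\lambda m\sqrt{Nv}.$$

Also $\|YG^{-1}\|_{op}\lesssim N^{-1/2}$. Hence

$$\xi=\frac{v'}{N(1+v')}\,Y(G-NI)+O\big(u^2mv\sqrt{m/r}\big).$$

*Case II.* Let $A=YY^T-mI$. Then $\|A\|_{op}\lesssim\sqrt{Nm}+m\lambda\lesssim\sqrt{Nm}$, and $\operatorname{tr}A$ is of order $\sqrt{m/N}$. Taking $F=B$ in (8) gives

$$N(\bar B-\operatorname{tr}(B)I)=\overline{AB^2-BAB}.$$

The mutual information between the rotation $O$ and $Y$ is $O(Nmv)=o(N^2)$. By Talagrand's inequality, there is a uniform $O^\circ$, independent of $Y$, with $\mathbb E\|O-O^\circ\|_F^2=o(N)$. Replacing $O$ by $O^\circ$ changes the right side by $o(u^2vN\sqrt m)$.

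For symmetric $X$ and a uniformly rotated traceless $\Delta$,

$$\mathbb E[\Delta X\Delta]=\frac{N\operatorname{tr}\Delta^2}{(N-1)(N+2)}\{\operatorname{Tr}(X)I+(1-2/N)X\}. \tag{9}$$

Apply this to $B-\operatorname{tr}(B)I$. The eigenvalues of $B$ have mean $-v'$ and variance $v'$, up to $O(u^3\lambda^3)$. Since $\|Y\|_{op}\lesssim\sqrt m$, we get

$$\xi=\frac{v'}{N}\{YY^T-(N+m+1)I\}Y+o(u^2mv).$$

Last, suppose the block has mean eigenvalue $\mu=1+O(u\delta)$. Its score is $(1-\mu^{-1})Y+\mu^{-1/2}\tilde\xi(\mu^{-1/2}Y)$, where $\tilde\xi$ is the score of the rescaled block.

Summed over the blocks, the first term is $u\delta SY+o(umv)$ by (6). In Case I, the rescaling produces the centering in $H_j$ and factors $1+o(1)$. In Case II, it changes the second term by $O(u^2v(1+m/p)|\delta|\sqrt{pm})=o(umv)$.

The leading terms have norm $O(umv)$, and the Gaussian log-Sobolev inequality gives the final claim. $\square$

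Now give $(U_0,U_\perp)$ the uniform prior. Add a side observation $R_\gamma=\gamma S+W_\gamma$, where $W$ is a symmetric Brownian motion and $W_1$ is GOE. Experiment $(k,u,\gamma)$ reveals $R_\gamma$, groups $1,\dots,k-1$, and group $k$ at strength $u$.

Let $S^1,S^2,S^3$ be independent posterior draws. Each has the same joint law with the data as $S$. Put

$$\rho_{12}=\operatorname{tr}(S^1S^2),\qquad q_{k,u}(\gamma)=\mathbb E\rho_{12},\qquad q_k=q_{k,1}.$$

The Bayes risk for $S$ in squared $\|\cdot\|_2$ loss is $1-q_{k,u}$. So $q_{k,u}$ is nondecreasing in $\gamma$, and $q_{k-1}\le q_{k,u}\le q_k$.

Let $F_k(\gamma)$ be $4/p^2$ times the divergence of the data in experiment $(k,1,\gamma)$ from pure noise. The I-MMSE identity (Guo, Shamai and Verdú, 2005) gives $F_k'=q_k$.

**Lemma 2.2** (Overlap). *For fixed $M$, we have $\int_0^M\operatorname{Var}(\rho_{12})\,\mathrm d\gamma\to0$, uniformly in $k$ and $u$.*

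*Proof of Lemma 2.2.* Let $T_\gamma$ be the posterior mean. Let $\mathcal C$ be the posterior covariance operator for the inner product $\operatorname{tr}(AB)$. Then

$$\operatorname{Var}(\rho_{12})\le3\,\mathbb E\|\mathcal C\|_{HS}+\operatorname{Var}\|T_\gamma\|_2^2.$$

Differentiating the Bayes risk gives $q_{k,u}'=\frac{p^2}{2}\mathbb E\|\mathcal C\|_{HS}^2$. So the first term has integral $O(1/p)$.

Let $\mathcal L_\gamma$ be the log-likelihood ratio of all the data against pure noise. Its law does not depend on $U_0$, and its gradient in a group is the posterior mean of that group's score. The Poincaré inequality and Lemma 2.1 give

$$\operatorname{Var}\mathcal L_\gamma\lesssim Km^2v^2+\gamma p^2\lesssim p^2.$$

By Itô's formula, $\mathcal L_{\gamma+\epsilon}-\mathcal L_\gamma$ equals $\frac{p^2}{4}\int_\gamma^{\gamma+\epsilon}\|T_y\|_2^2\,\mathrm dy$ plus a martingale increment of variance at most $\epsilon p^2/2$. Since $T_y$ is a martingale in the unit ball,

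$$\operatorname{Var}\|T_\gamma\|_2^2\lesssim q_{k,u}(\gamma+\epsilon)-q_{k,u}(\gamma)+(p\epsilon)^{-2}.$$

Integrate in $\gamma$ and take $\epsilon=p^{-2/3}$. $\square$

**Theorem 2.3** (One group). *Let $C_p=n(m+1)p^{-2}\{v-\log(1+v)\}$. Under (A1)–(A3), we have $0\le F_k-F_{k-1}\lesssim1/K$. For fixed $M$, uniformly in $k$,*

$$\int_0^M\big|K(F_k-F_{k-1})-C_p-\mathcal H(q_k)\big|\,\mathrm d\gamma\to0.$$

*Proof of Theorem 2.3.* Let $\Pi$ be the posterior before group $k$ is seen. Put $\ell=\int L_S\,\mathrm d\Pi$ and $\xi^a=\xi_{S^a}$. The chain rule and de Bruijn's identity for the Ornstein–Uhlenbeck flow give

$$F_k-F_{k-1}=\frac4{p^2}\int_0^1\mathcal I_u\,\frac{\mathrm du}{2u},\qquad \mathcal I_u=\mathbb E\|\nabla\log\ell\|_F^2=\mathbb E\langle\xi^1,\xi^2\rangle. \tag{10}$$

With Lemma 2.1 and (6), this proves the first claim. It follows that $\int_0^M(q_k-q_{k-1})\,\mathrm d\gamma\lesssim1/K$.

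First, we decouple $Y$ from the posterior draws. Given the earlier data, $(S^1,S^2,Y)$ has density $L_{S^1}L_{S^2}/\ell$ relative to the product of $\Pi$, $\Pi$ and the standard Gaussian law. As $\mathbb E\log\ell\ge0$, its mean divergence from that product is at most $2\mathbb E\log L_S$. Hence there is a standard Gaussian $Y^\circ$, independent of $(S^1,S^2)$, with

$$\mathbb E\|Y-Y^\circ\|_F^2\lesssim m^2v^2. \tag{11}$$

Next, we compute $\mathcal I_u$. Write $e_j=w_jI+w_j'S$, where $w=(\sqrt\alpha,\sqrt{1-\alpha})^T$ and $w'=(\sqrt{1-\alpha},-\sqrt\alpha)^T$. Put

$$q=q_{k,u},\qquad Q=ww^T+q\,w'w'^T,\qquad V=u^2\operatorname{diag}(v_0,v_1),\qquad \eta=\operatorname{Var}(\rho_{12})^{1/2}+o(1).$$

Superscripts on $e_j$ and $H_j$ refer to the posterior draws. Thus $\operatorname{tr}(e_i^1e_j^2)=Q_{ij}+O(\eta)$ in $L^2$. We claim that

$$\mathcal I_u=u^2\delta^2pm\,q+m(m+1)\operatorname{Tr}\{(QV)^2(I+QV)^{-1}\}+O(\eta u^2m^2v^2). \tag{12}$$

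*Case II.* The leading term of Lemma 2.1 is $o(u)$-Lipschitz in $Y$, so (11) lets us replace $Y$ by $Y^\circ$. Hermite polynomials of degrees one and three are orthogonal. Then (7) and $V\to0$ give (12).

*Case I.* For a bounded matrix $X$ that depends on two posterior draws, (11) gives

$$\|Y^TXY/p-\operatorname{tr}(X)I\|_F\lesssim m/\sqrt p=o(\sqrt m)\quad\text{in }L^2. \tag{13}$$

Each draw has the same joint law with $Y$ as $S$. So $\|H_j^a\|_{op}\lesssim\sqrt m$ in every fixed moment, $\mathbb E\operatorname{Tr}H_j^a=0$, and

$$\mathbb E\langle H_i^a,H_j^a\rangle=m(m+1)\{(I+V)_{ij}+o(1)\}.$$

It remains to find $x_{ij}=\mathbb E\langle H_i^1,H_j^2\rangle/(m(m+1))$.

Use the vector field $\Theta=p^{-1/2}e_i^1YH_j^2$, whose divergence is

$$\operatorname{div}\Theta=p^{-1/2}\operatorname{Tr}(e_i^1)\operatorname{Tr}H_j^2+(m+1)\operatorname{Tr}(Y^Te_i^1e_j^2Y)/p.$$

Gaussian integration by parts against the density $L_{S^1}L_{S^2}/\ell$ gives

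$$\mathbb E\langle Y-\xi^1-\xi^2+\xi^3,\Theta\rangle=\mathbb E\operatorname{div}\Theta=m(m+1)\{Q_{ij}+o(1)\}.$$

On the left, $\mathbb E\langle Y,\Theta\rangle=m(m+1)x_{ij}$. Lemma 2.1 and (13) give, in $L^1$,

$$\langle\xi^a,\Theta\rangle=\sum_l\beta_l\operatorname{tr}(e_l^ae_i^1)\langle H_l^a,H_j^2\rangle+u\delta\sqrt p\,\operatorname{tr}(S^ae_i^1)\operatorname{Tr}H_j^2+o(m^2).$$

Replacing the normalized traces by their means costs $O(\eta m^2)$. The term containing $\delta$ then has mean zero. With $\beta=\operatorname{diag}(\beta_0,\beta_1)=V(I+V)^{-1}$, we obtain

$$x-\beta x-QV+Q\beta x=Q+O(\eta).$$

Since $\det(I+QV)\ge1$, this can be solved stably:

$$x=(I+V)(I+QV)^{-1}Q(I+V)+O(\eta).$$

Expand $\mathbb E\langle\xi^1,\xi^2\rangle$ in the same way. The cross terms again have mean zero, and what remains is $u^2\delta^2pm\,q+m(m+1)\operatorname{Tr}(Q\beta x\beta)$, within the stated error. This is (12).

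Last, insert (12) into (10). By Lemma 2.2, the error contributes $o(1/K)$ in $L^1[0,M]$. Replacing $q_{k,u}$ by $q_k$ also costs $o(1/K)$. With $q=q_k$ and $V_1=\operatorname{diag}(v_0,v_1)$, integration in $u$ gives

$$K(F_k-F_{k-1})=\frac{n\delta^2}{p}\,q+\frac{n(m+1)}{p^2}\{\operatorname{Tr}QV_1-\log\det(I+QV_1)\}+o(1)$$

in $L^1[0,M]$. Here $\operatorname{Tr}QV_1=v+\tilde vq$, $\det(I+QV_1)=(1+v)(1+d\,q)$, and $\tilde v-d=b^2/(1+v)$. The right side is therefore $C_p+\mathcal H(q)+o(1)$. $\square$

## 3 Guarantee for the optimal estimator

*Proof of Theorem 1.1.* First, we find the limit of $F_k$. Let $f_p(k/K,\gamma)=F_k(\gamma)-kC_p/K$, interpolated linearly in the first variable $\tau$. These functions are uniformly Lipschitz and convex in $\gamma$, with $\partial_\gamma f_p\in[0,1]$.

Let $f$ be any subsequential limit. By convexity, $\partial_\gamma f_p\to\partial_\gamma f$ almost everywhere. Theorem 2.3 and (2) therefore give

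$$\partial_\tau f=\mathcal H(\partial_\gamma f)\ \text{ a.e.},\qquad f(0,\cdot)=\psi.$$

We show that this forces

$$f(\tau,\gamma)=\max_{q\in[0,1]}\{q\gamma+\tau\mathcal H(q)-J(q)\}. \tag{14}$$

The function $\mathcal H$ is convex and nondecreasing. For fixed $q$, we have $\partial_\tau f\ge\mathcal H(q)+\mathcal H'(q)(\partial_\gamma f-q)$. Integrating along lines of slope $-\mathcal H'(q)$ gives

$$f(\tau,\gamma)\ge\psi(\gamma+\tau\mathcal H'(q))+\tau\{\mathcal H(q)-q\mathcal H'(q)\}\ge q\gamma+\tau\mathcal H(q)-J(q).$$

For the reverse inequality, fix $\tau<1$ and mollify $f$ with a one-sided kernel. The result $f^\epsilon$ is convex in $\gamma$ and solves the equation with an error that tends to zero in $L^1_{loc}$. Solve

$$y'(\theta)=-\mathcal H'(q_\theta),\qquad q_\theta=\partial_\gamma f^\epsilon(\theta,y(\theta)),$$

backward from $y(\tau)=\gamma$. The solution stays nonnegative. Convexity gives $\partial y(\theta)/\partial\gamma\ge1$, so the error accumulated along the path tends to zero in $L^1_{loc}(\mathrm d\gamma)$. Up to such an error,

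$$f(\tau,\gamma)=\psi\Big(\gamma+\int_0^\tau\mathcal H'(q_\theta)\,\mathrm d\theta\Big)+\int_0^\tau\{\mathcal H(q_\theta)-q_\theta\mathcal H'(q_\theta)\}\,\mathrm d\theta.$$

Write $\psi(y)=\max_q\{qy-J(q)\}$, and use $\mathcal H(q_\theta)+\mathcal H'(q_\theta)(q-q_\theta)\le\mathcal H(q)$. With continuity of $f$, this proves (14).

For $\gamma>0$, the limit points of $q_{\lfloor\tau K\rfloor}(\gamma)$ lie in the convex hull of the maximizers in (14). These maximizers tend to $q^*$ as $(\tau,\gamma)\to(1,0)$.

Fix $\epsilon\in(0,1)$, choose $\zeta>0$ small, and put $K_1=\lfloor(1-\zeta)K\rfloor$. By monotonicity and Lemma 2.2, there is $\gamma=\gamma_p\in[\epsilon^2\zeta/2,\epsilon^2\zeta]$ such that, for both $k=K_1$ and $k=K$,

$$|q_k(\gamma)-q^*|\le\epsilon\ \text{ for large }p,\qquad \operatorname{Var}(\rho_{12})\to0. \tag{15}$$

Next, we bound the risk from below. We may pass to the uniform prior and reveal $R_\gamma$. Every estimator then has $\mathbb E\|\hat S-S\|_2^2\ge1-q_K(\gamma)$. If $\|\hat S\|_2=1$, the Cauchy–Schwarz inequality gives

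$$\mathbb E\operatorname{tr}(\hat SS)^2\le\mathbb E\big\|\mathbb E[S\otimes S\mid\text{data}]\big\|_{HS}\le(\mathbb E\rho_{12}^2)^{1/2}\le q^*+\epsilon+o(1).$$

This proves the lower bounds in (3) and (4).

Last, we attain these bounds without the side observation. Let $\mathcal D$ denote all groups and $\mathcal D_1$ the first $K_1$ groups. Write $T=\mathbb E[S\mid\mathcal D_1,R_\gamma]=\mathcal T(\mathcal D_1,R_\gamma)$.

The estimator draws $R'$ from the conditional law of $R_\gamma$ given $\mathcal D$, and returns $T'=\mathcal T(\mathcal D_1,R')$. It is orthogonally equivariant, so its risk does not depend on $U_0$. The pairs $(T',\mathcal D)$ and $(T,\mathcal D)$ have the same law. We must compare $\rho'=\operatorname{tr}(T'S)$ with $\rho=\operatorname{tr}(TS)$.

Put $U=(U_0,U_\perp)$, and write $\mathsf I$ for mutual information. The variables $\Xi_k$, $k>K_1$, are independent of each other and of $(U,\mathcal D_1)$. Since $R'$ is generated from $\mathcal D$ alone,

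$$\sum_{k>K_1}\mathsf I(\Xi_k;R'\mid U,\mathcal D_1)\le\mathsf I(\mathcal D;R'\mid\mathcal D_1)=\mathsf I(\mathcal D;R_\gamma\mid\mathcal D_1)\le\gamma p^2/4.$$

By (6), some term on the left is $O(\epsilon^2m^2v^2)$. Let $Y$ be the corresponding group. Talagrand's inequality gives a copy $Y^\circ$ of it, independent of $T'$ given $U$, with $\mathbb E\|Y-Y^\circ\|_F^2\lesssim\epsilon^2m^2v^2$.

Let $X=T'+aI$ with $a\in\{0,1\}$. By Lemma 2.1, $Y^\circ$ can be coupled to a standard Gaussian matrix at distance $O(mv)$. Then (7) and $v(1+m/p)\lesssim1$ give $\mathbb E\|\Theta_X(Y^\circ)\|_F^2\lesssim m^2$. The Hessian of $\Phi_X$ is $O(p+m)$, so Taylor's formula yields

$$|\mathbb E\Phi_{T+aI}(Y)-\mathbb E\Phi_{T'+aI}(Y^\circ)|=|\mathbb E\Phi_X(Y)-\mathbb E\Phi_X(Y^\circ)|\lesssim\epsilon\,pm^2v. \tag{16}$$

In both terms on the left, the matrix and the group are independent given $U$. For fixed $X$, Wick's formula gives

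$$\mathbb E[\Phi_X\mid\Gamma]=m\{\operatorname{Tr}X(\Gamma-I)\}^2+m(m+1)\operatorname{Tr}\{X(\Gamma-I)X(\Gamma-I)\}.$$

Average over the rotations, using (9), $\mathbb E(\operatorname{Tr}X\Delta_k)^2\lesssim v$ and $\operatorname{tr}T=0$:

$$\frac{\mathbb E\Phi_{T+aI}(Y)}{pm(m+1)}=\Big(\tilde v+\frac{p\delta^2}{m+1}\Big)\mathbb E\rho^2+2ab\,\mathbb E\rho+a^2v+o(v).$$

The same formula holds for $(T',Y^\circ,\rho')$. Since $\tilde v\asymp v$, inequality (16) gives, for large $p$,

$$|\mathbb E\rho'^2-\mathbb E\rho^2|\lesssim\epsilon,\qquad |b|\,|\mathbb E\rho'-\mathbb E\rho|\lesssim\epsilon v. \tag{17}$$

The statistic $\operatorname{Tr}(Y^TTY)$ has mean $mp\delta\,\mathbb E\rho$ and gradient of norm $O(\sqrt{pm})$. The same comparison therefore gives

$$|\delta|\,|\mathbb E\rho'-\mathbb E\rho|\lesssim\epsilon v\sqrt{m/p}. \tag{18}$$

We have $\mathbb E\rho=q_{K_1}(\gamma)$, and $\|T'\|_2^2$ concentrates at this value by (15). So (17) implies

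$$\mathbb E\big[\rho'^2/\|T'\|_2^2\big]\ge\frac{q^{*2}-C\epsilon}{q^*+2\epsilon}-o(1).$$

Letting $\epsilon\to0$ proves (3) when $q^*>0$. When $q^*=0$, the upper bound is trivial.

If $h>0$, then for each large $p$ either $|b|\gtrsim v$ or $|\delta|\gtrsim v\sqrt{m/p}$. By (17) or (18), $\mathbb E\rho'\ge q^*-C\epsilon$. Hence $\mathbb E\|T'-S\|_2^2\le1-q^*+C\epsilon$. Taking $\hat P=\alpha I+\sqrt{\alpha(1-\alpha)}\,T'$ proves (4). $\square$

## 4 Recovery threshold

If the blocks have equal means and variances, then $h=0$, $d=v$ and $t=Km(m+1)v^2/p^2$. Whenever $h=0$, equation (5) has the solution $q=0$, which loses stability at $t=1$. This is the analogue of the spectral threshold of Baik, Ben Arous and Péché (2005). The information-theoretic threshold can be lower.

**Theorem 4.1** (Threshold). *Assume (A1)–(A3) with $h=0$, and let $t_c=\inf_{0<q\le1}J(q)/\Psi_d(q)$. The minimax risk in (3) tends to one if $t<t_c$, and stays bounded away from one if $t>t_c$. Moreover,*

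$$\alpha(1-\alpha)\le t_c\le\min\{1,\ 12(2+d)\alpha(1-\alpha)\},$$

*and the following hold.*

*(a) If $\alpha(1-\alpha)(4+d)\ge1$, in particular if $\alpha=1/2$, then $t_c=1$ and $q^*\to0$ as $t\downarrow1$.*

*(b) If $\alpha(1-\alpha)(5+d)<1$, then $t_c<1$ and $q^*$ stays bounded away from zero as $t\downarrow t_c$.*

*Proof of Theorem 4.1.* Let $z$ be a standard semicircular variable, free from $s$. Put $x=\sqrt\gamma s+z$ and $g=\mathbb E[s\mid x]$. For these variables, $\mathbb E$ denotes the trace.

First, we identify $\phi$ with $\mathbb Eg^2$. In (2), the log-likelihood ratio is a convex symmetric function of the eigenvalues of $R$. So $\mathbb E[S\mid R]=g_p(R)$ for a bounded nondecreasing random function $g_p$. Asymptotic freeness gives, in probability,

$$\operatorname{tr}(g_p(R)R^j)=\mathbb E[\operatorname{tr}(SR^j)\mid R]\to\mathbb E[gx^j].$$

Helly's theorem then gives $\operatorname{tr}g_p(R)^2\to\mathbb Eg^2$. Also $\gamma(1-\mathbb Eg^2)=1-\|\mathbb E[z\mid x]\|_2^2$, and $\|\mathbb E[z\mid x]\|_2^2=\frac{4\pi^2}{3}\int\nu_\gamma^3$ (Voiculescu, 1998). This proves (2), with $\phi=\mathbb Eg^2$.

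Next, we bound $\phi$. By subordination (Biane, 1997, 1998), wherever $\nu_\gamma(x)>0$ there is $\omega$ in the upper half-plane with $x=\omega+\mathbb E(\omega-\sqrt\gamma s)^{-1}$. The law of $s$ given $x$ has density $|\omega-\sqrt\gamma s|^{-2}$ relative to its prior. Since $s$ takes two values,

$$|\omega-\sqrt\gamma s_\pm|^{-2}=1+s_\pm g,\qquad x=2\operatorname{Re}\omega-\sqrt\gamma g.$$

Let $\kappa=\mathbb Es^3=s_++s_-$, so that $\kappa^2=1/(\alpha(1-\alpha))-4$. Put $w=(1+s_+g)(1+s_-g)=1+\kappa g-g^2$. Subtracting the two squared distances gives

$$g/w=\sqrt\gamma x+\gamma g-\gamma\kappa.$$

Hence $\mathbb E[g/w]=-\gamma\kappa$ and $\mathbb E[g^2/w]=\gamma(1+\phi)$. Using $1/w=1-\kappa g/w+g^2/w$ and then the Cauchy–Schwarz inequality,

$$1+\gamma\{1+(1+\kappa^2)\phi\}=\mathbb E\frac{(1+\kappa g)^2}{w}\ge\frac1{\mathbb Ew}=\frac1{1-\phi}.$$

Thus $\gamma>\phi/(1+\kappa^2\phi)$ for $\gamma>0$. Since $J(q)=\int_0^q\phi^{-1}$, we get

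$$J(q)>\Psi_{\kappa^2}(q)\quad\text{for }q>0. \tag{19}$$

In the other direction, $\mathbb E[sx]=\sqrt\gamma$ and $\mathbb E[sx^2]=\kappa\gamma$. Projecting $s$ onto the span of $1,x,x^2$ gives $\phi(\gamma)\ge\gamma+(\kappa^2-1)\gamma^2-O(\gamma^3)$. Therefore

$$J(q)\le q^2/2-(\kappa^2-1)q^3/3+O(q^4). \tag{20}$$

The triangle inequality for the points $\omega$ and $\sqrt\gamma s_\pm$ gives $\gamma(s_+-s_-)^2w\le2(2+\kappa g)$. Taking means, $1-\phi\le4\alpha(1-\alpha)/\gamma$. Hence

$$J(1/2)\le4\alpha(1-\alpha)\log2. \tag{21}$$

Last, we read off the claims. For $t<t_c$, zero is the unique maximizer of $t\Psi_d-J$. For $t>t_c$, all maximizers are positive. Theorem 1.1 gives the first assertion; at an exceptional $t$, we first discard a small fraction of the groups.

By (19), $t_c\ge1/(1+\kappa^2)\ge\alpha(1-\alpha)$. By (19) and (20), $J/\Psi_d\to1$ as $q\to0$, so $t_c\le1$. The other upper bound follows from (21) and $\Psi_d(1/2)\ge1/(8+4d)$.

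In (a) we have $\kappa^2\le d$, so $J>\Psi_d$ on $(0,1]$. Then $t_c=1$, zero is the unique maximizer at $t=1$, and the maximizers tend to zero as $t\downarrow1$.

In (b) we have $\kappa^2-1>d$. Comparing (20) with $\Psi_d(q)=q^2/2-d\,q^3/3+O(q^4)$ gives $t_c<1$. A positive maximizer must satisfy $J/\Psi_d\le t$. For $t$ near $t_c$, this excludes a fixed neighbourhood of zero. $\square$

## 5 Extensions

**Joint covariance and precision matrices**

In the model of Hu (2023), take $\Sigma_0=\lambda_0U_0U_0^T$. Let $\Sigma_k$ be $\lambda_1$ times a uniform projector orthogonal to $U_0$, of rank $r_1=\theta(p-r_0)$ with $\theta\le1/2$. In the units of Section 1,

$$\mu_0-\mu_1=\lambda_0-\lambda_1\theta,\qquad v_0=0,\qquad v_1=\lambda_1^2\theta(1-\theta),\qquad r\asymp r_1.$$

Under (A1)–(A3) we then have $h>0$, so (4) applies. Also $q^*>0$, because $J(q)\sim q^2/2$ near zero. This holds even when the expected pooled covariance is exactly the identity. For the precision version, replace $\lambda_j$ by $(\sigma^2+\lambda_j)^{-1}-\sigma^{-2}$.

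If the estimator must be an $r_0$-dimensional subspace and $h>0$, the minimax value of $\mathbb E\|\sin\Theta(\hat U_0,U_0)\|_F^2/(r_0(1-\alpha))$ lies asymptotically between $1-\sqrt{q^*}$ and $1-q^*$. The lower bound follows from (3). The upper bound is attained by a posterior draw, by (4).

**Two-stage estimators**

Hu (2023) averages the principal projectors of the groups. Yang and Ma (2025) and Li and Lyu (2025) analyse this two-stage method for many views. Song, Yang and Ma (2026) obtain minimax rates, up to constants, for two views, and Agterberg (2026) studies optimal common subspace estimation for low-rank matrices in Wigner noise. For full-rank blocks, Cai and Li (2020) give guarantees under small perturbations.

Unlike the two-stage analyses, Theorem 1.1 does not need the subspace of any single group to be estimable. To our knowledge, the exact risk in model (1) and the transition in Theorem 4.1(b) have not appeared in the literature.

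**Matrix inference**

The passage from Theorem 2.3 to (14) follows the adaptive interpolation of Barbier and Macris (2019) and the Hamilton–Jacobi method of Mourrat (2020). Overlap concentration under a small side observation, as in Lemma 2.2, is also standard there.

Formula (5) has the form known for spiked rectangular matrices (Miolane, 2017), with the pairs $Y_iY_j^T$ in the role of samples. Lelarge and Miolane (2019) describe a similar jump for unbalanced communities. The function (2) also governs supervised matrix sensing (Maillard et al., 2024; Xu et al., 2025).

Model (1) has no responses or design matrices, and the pairs within a group are dependent. Lemma 2.1, Theorem 2.3 and the removal of the side observation in Section 3 deal with these differences.

**Open questions**

We do not know when $q^*$ can be attained in polynomial time. We conjecture that for $h=0$ and $t_c<t<1$, no polynomial-time estimator achieves positive correlation. Between the two conditions of Theorem 4.1, the formula for $t_c$ remains exact, but we have not determined whether $t_c=1$. Our proofs do not cover a bounded number of groups.
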